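# A Short Analysis of the Sampled Pattern Matching Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Sampled Pattern Matching (SPM) predictor of Jacquet, Szpankowski and Apostol takes a fraction $\alpha$ of the longest repeated suffix as its context and predicts by a majority vote. Their main theorem asserts redundancy $O(n^{-\nu})$ for rapidly $\psi$-mixing sources when $\alpha>\frac12$. We give a short proof of the theorem as stated, for every $0<\alpha<1$ and every fixed number $K$ of predicted symbols. The proof needs no separation or stability of markers, no mixing of the sampled sequence, and no equipartition property.

The stated redundancy contains a limit superior. If that limit is removed, as the original argument suggests, the assertion becomes false, and we give a counterexample. We prove that the finite-time assertion holds exactly when the optimal error with memory $k$ converges exponentially in $k$.

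**Index Terms:** Universal prediction, pattern matching, context selection, redundancy, mixing sources, recurrence, optional stopping.

## 1 Introduction

A natural way to predict a sequence of unknown distribution is to locate earlier copies of its most recent symbols and see what followed them. The context must be long enough to be informative and short enough to have many copies. Jacquet, Szpankowski and Apostol [4], adapting a construction of Ehrenfeucht and Mycielski [2], proposed using a fixed fraction of the longest repeated suffix. This paper gives an elementary analysis of their rule.

We begin with the prediction problem. Let $(X_i)_{i\in\mathbb Z}$ be a stationary source over an alphabet $\mathcal A$ of finite size $V$, and write $P(w)=\Pr\{X_1^{|w|}=w\}$. Fix $K\ge1$. Having seen $X_1^n$, a predictor outputs a guess $\hat Y$ for $Y=X_{n+1}^{n+K}$. Its error probability is $e_n=\Pr\{\hat Y\ne Y\}$. For $k\ge0$ and $a\in\mathcal A^K$ put

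$$S_k=X_{n-k+1}^n,\qquad p_k(a)=\Pr\{Y=a\mid S_k\}=\frac{P(S_ka)}{P(S_k)},\qquad M_k=\max_a p_k(a).$$

The best predictor that knows $P$ and sees $k$ symbols has error $\pi_k^*=1-\mathbf E[M_k]$. These numbers decrease to a limit $\pi^*$, and we set

$$\delta_k=\pi_k^*-\pi^*.$$

**Example 1:** *Finite Memory Sources.* For a Markov source of order $s$, we have $p_k=p_s$, and hence $\delta_k=0$, for all $k\ge s$. This covers memoryless sources and finite tree sources. ∎

In [4, Eq. (3) and the preceding display] the *redundancy* is defined by

$$r_n=\hat\pi-\pi_n^*,\qquad \hat\pi=\limsup_{N\to\infty}\frac1N\sum_{i=0}^{N-1}e_i. \tag{1}$$

The quantity $\hat\pi$ carries a subscript $n$ there, although it does not depend on $n$. The proof in [4] is aimed at the first of the two finite-time quantities

$$R_n=e_n-\pi_n^*,\qquad \bar R_n=\frac1n\sum_{i=0}^{n-1}e_i-\pi_n^*. \tag{2}$$

The distinction matters. For (1), we prove the theorem of [4] in full (Theorem 1). For (2), the theorem is false under its stated hypotheses (Theorem 3), and we prove it under an additional condition that is necessary and sufficient (Theorem 2).

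Majority predictors were studied for Markov sources by Merhav, Feder and Gutman [6], and for tree sources by Weinberger, Rissanen and Feder [10]. Morvai, Yakowitz and Algoet [7] obtained consistent pattern matching forecasts for ergodic sources. Pandurangan and Szpankowski [8] applied SPM to caching. We know of no proof of the SPM theorem other than the argument in [4].

Several of our ingredients are old. The comparison of recurrence times with word probabilities, which underlies Lemma 1, goes back to Wyner and Ziv [11] and Kontoyiannis [5]. A second moment bound for the number of markers already appears in [4]. Lemma 3 is the short memory argument of Sharan, Kakade, Liang and Valiant [9] (see also [3]). We prove what we use of these. The simplification comes from estimating the votes for each fixed word before the context is selected, and then handling the selection by a stopping time.

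Section 2 describes the predictor and states the results. Section 3 proves the main theorem. Section 4, which that proof does not use, contains the converse and the counterexample.

## 2 Main Results

### 2.1 Sampled Pattern Matching Predictor

Let $N(w)$ be the number of occurrences of the word $w$ in $X_1^n$, overlaps allowed. For fixed $0<\alpha<1$, the algorithm of [4] has three steps.

1. Compute the length $D_n$ of the longest suffix of $X_1^n$ that has an earlier copy in $X_1^n$.
2. Put $k_n=\lceil\alpha D_n\rceil$. The copies of $S_{k_n}$ are the *markers*. The observed $K$-tuples following them form the *sampled sequence*.
3. Output a most frequent tuple of the sampled sequence, that is, $\hat Y\in\arg\max_{a\in\mathcal A^K}N(S_{k_n}a)$.

Ties may be resolved by any rule using $X_1^n$ and independent coin tosses. We call the rule *standard* if it uses only the sampled sequence and the coin tosses. Alphabetical and uniformly random tie-breaking are both standard.

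### 2.2 Average Redundancy of the SPM

We work with the same sources as [4].

**(MX) $\psi$-Mixing Source.** There is a bounded function $\psi$, with $\psi(g)\to0$, such that

$$|\Pr\{AB\}-\Pr\{A\}\Pr\{B\}|\le\psi(g)\Pr\{A\}\Pr\{B\}$$

whenever $g\ge1$, the event $A$ depends on $(X_i)_{i\le t}$, and the event $B$ depends on $(X_i)_{i\ge t+g}$.

The rate assumed in [4] is

$$\lim_{n\to\infty}n^{1-\alpha}\psi(n^\varepsilon)=0\quad\text{for every sufficiently small }\varepsilon>0. \tag{3}$$

Taking $\varepsilon=1/q$ and $n=g^q$, with $q$ a large integer, gives $\psi(g)=O(g^{-2})$. This is all we use of (3). Implied constants may depend on the source, $\alpha$ and $K$.

**Theorem 1** (cf. [4, Theorem 1]). *Fix $0<\alpha<1$ and $K\ge1$. For a stationary source satisfying (MX) and (3), the SPM predictor has $\hat\pi=\pi^*$ and $|r_n|=O(n^{-1/2})$. In particular, $r_n=O(n^{-\nu})$ for every $0<\nu<\frac12$.*

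Because of the limit in (1), this exponent does not measure how fast SPM learns. The next theorem does.

**Theorem 2.** *Under the same assumptions, there are $0<\nu<\frac12$ and integers $\ell,m=\Theta(\log n)$ such that*

$$0\le R_n\le V^K\delta_\ell+O(n^{-\nu}), \tag{4}$$

*and, for a standard tie rule,*

$$R_n\ge\delta_m-O(n^{-\nu}). \tag{5}$$

*If $\delta_k$ decays exponentially, then $R_n$ and $\bar R_n$ are $O(n^{-c})$ for some $c>0$. For a standard tie rule, either of these bounds conversely implies that $\delta_k$ decays exponentially.*

By Example 1, the polynomial finite-time rate holds for mixing Markov sources of any unknown order. It does not follow from (3) alone.

**Theorem 3.** *There is a stationary source on six letters, satisfying (MX) and (3), with the following property. For $K=1$, every $0<\alpha<1$ and every standard tie rule, there is $c>0$ such that for large $n$*

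$$\min\{R_n,\bar R_n\}\ge\exp\bigl(-c(\log\log n)^2\bigr).$$

**Remark.** The gap in [4] lies between its Lemmas 7 and 9. Lemma 7 concerns approximate independence of the sampled symbols. Lemma 9 also needs their distribution to be polynomially close to $p_n$. However, the sampled symbols share only $O(\log n)$ symbols of context with $Y$.

## 3 Proof of the Main Result

We use Chebyshev's inequality, the chain rule for mutual information, and two other textbook facts. The first is optional stopping: $\mathbf E[G_\tau]\ge\mathbf E[G_\ell]$ for a submartingale $(G_k)$ and a bounded stopping time $\tau\ge\ell$. The second is Pinsker's inequality [1], which gives $D(p\|q)\ge2\max_a|p(a)-q(a)|^2$ in natural units.

A constant source is predicted without error for large $n$, so assume $\beta:=\max_{x\in\mathcal A}P(x)<1$. With $C=1+\psi(1)$, there is $\rho\in[1/V,1)$ such that for all words

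$$P(uv)\le CP(u)P(v),\qquad P(w)\le\rho^{|w|}. \tag{6}$$

The first bound is (MX). For the second, choose $g$ with $\rho^g:=(1+\psi(g))\beta<1$, and apply (MX) to the letters of $w$ in positions $1,1+g,1+2g,\dots$

We fix

$$\nu=\frac{\min\{\alpha,1-\alpha\}}{14}\log_V\frac1\rho,\qquad \ell=\Bigl\lceil\frac\alpha2\log_Vn\Bigr\rceil,\qquad m=\lceil2\log_{1/\rho}n\rceil.$$

Thus $0<\nu<\frac12$, $\rho^\ell\le n^{-7\nu}$ and $\rho^m\le n^{-2}$. Throughout, $n$ is large, and **whp** means with probability $1-O(n^{-\nu})$.

### 3.1 A Road-map to the Proof

The proof rests on two properties, each holding **whp**.

- *Context property* (Lemma 1). The selected context has logarithmic length, and its probability is much larger than $1/n$.
- *Vote property* (Lemma 2). The votes are accurate for all such suffixes simultaneously.

Together they show that $\hat Y$ nearly maximizes $p_k$ for some $k\ge\ell$. Optional stopping then gives (4), from which Theorem 1 follows quickly.

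### 3.2 Context Property

**Lemma 1.** ***Whp***, *$\ell\le k_n\le D_n<m$ and $nP(S_{k_n})\ge n^{4\nu}$.*

**Proof.** Say that $S_k$ *recurs at shift* $d\ge1$ if $X_{n-d-k+1}^{n-d}=S_k$. In that case $S_{k+d}$ has period $d$. So if $S_d=u$, then $S_k$ is the word $w_u$ formed by the last $k$ letters of $\cdots uuu$, and $S_{k+d}=w_uu$. By (6), for all $t>0$,

$$\Pr\{S_k\text{ recurs at shift }d,\ P(S_k)\le t\}\le\sum_{u\in\mathcal A^d:\,P(w_u)\le t}P(w_uu)\le Ct. \tag{7}$$

This holds whether or not the two copies overlap. Summing over $d<n$ gives

$$\Pr\{D_n\ge k,\ P(S_k)\le t\}\le Cnt.$$

Apply this first with $k=m$ and $t=\rho^m$, and then with each $k<m$ and $t=n^{-1-2\nu}$. We find that **whp**

$$D_n<m\qquad\text{and}\qquad P(S_{D_n})>n^{-1-2\nu}.$$

Next let $j=\lceil\frac12\log_Vn\rceil$. For $i\ge j$, the event $D_i<j$ means that the word of length $j$ ending at $i$ appears there for the first time. This happens for at most $V^j$ indices $i$. By stationarity, its probability is nonincreasing in $i$. Hence

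$$\Pr\{D_n<j\}\le\frac{V^j}{n-j+1}=O(n^{-1/2}).$$

So **whp** $D_n\ge j$, which gives $k_n\ge\ell$ and $D_n-k_n\ge(1-\alpha)j-1$. Now (6) yields

$$n^{-1-2\nu}<P(S_{D_n})\le C\rho^{D_n-k_n}P(S_{k_n})\le\frac C\rho\,n^{-7\nu}P(S_{k_n}).$$

Therefore $nP(S_{k_n})\ge(\rho/C)n^{5\nu}\ge n^{4\nu}$. ∎

**Remark.** For $K>1$ one could treat differently the sampled tuples that overlap each other or run past time $n$. If $k_n\ge\ell$, such tuples after earlier markers force $S_{\ell-K}$ to recur at a shift less than $K$. By (7) this has probability $O(\rho^\ell)$, so the convention affects none of our results.

### 3.3 Vote Property

**Lemma 2.** ***Whp***, *for all $1\le k\le m$ with $nP(S_k)\ge n^{4\nu}$ and all $a\in\mathcal A^K$,*

$$\left|\frac{N(S_ka)}{nP(S_k)}-p_k(a)\right|\le n^{-\nu}. \tag{8}$$

**Proof.** Fix $k$, $a$, and a word $w\in\mathcal A^k$ with $\mu:=nP(w)\ge n^{4\nu}$. Let $N'$ count the occurrences of $wa$ in $X_1^{n-k}$. Both $|N(wa)-N'|$ and $|\mathbf E[N']-nP(wa)|$ are at most $2k+K=o(n^{-\nu}\mu)$. So if $S_k=w$ and (8) fails, then the event

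$$B=\bigl\{|N'-\mathbf E[N']|>\tfrac12n^{-\nu}\mu\bigr\}$$

occurs.

Write $N'$ as a sum of occurrence indicators. Bound the covariance of two overlapping occurrences by $P(wa)$, and that of two disjoint occurrences by (MX). This gives

$$\mathbf{Var}[N']\le2nP(wa)\Bigl(k+K+\sum_{g\ge1}\psi(g)\Bigr)=O(m\mu).$$

By Chebyshev's inequality, $\Pr\{B\}=O(mn^{2\nu}/\mu)=O(mn^{-2\nu})$, uniformly in $k$, $a$ and $w$. Since $B$ depends only on $X_1^{n-k}$, (MX) gives

$$\Pr\{B,\ S_k=w\}\le C\Pr\{B\}P(w)=O(mn^{-2\nu})P(w).$$

The weights $P(w)$ add up to at most one for each $k$. Summing over $w$, $a$ and $k$ therefore bounds the failure probability by $O(m^2n^{-2\nu})=O(n^{-\nu})$. ∎

### 3.4 Finishing the Proof of Theorem 1

**Proof of (4).** Put $G_k(a)=M_k-p_k(a)\ge0$ and $\eta=2n^{-\nu}$. Conditioning on $X_1^n$ and the coin tosses shows that

$$R_n=\mathbf E[G_n(\hat Y)]\ge0.$$

Let $A_a$ be the event that $G_k(a)\le\eta$ for some $\ell\le k\le n$. Since $\hat Y$ maximizes $N(S_{k_n}a)$, Lemmas 1 and 2 show that **whp** $k_n\ge\ell$ and $G_{k_n}(\hat Y)\le\eta$. Consequently

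$$R_n\le\sum_{a\in\mathcal A^K}\mathbf E[\mathbf 1_{A_a}G_n(a)]+O(n^{-\nu}). \tag{9}$$

Fix $a$. With respect to the increasing $\sigma$-fields $\sigma(S_k)$, each $p_k(a)$ is a martingale in $k$. Hence $M_k$ and $G_k(a)$ are submartingales. Let $\tau$ be the first $k\in[\ell,n]$ with $G_k(a)\le\eta$, and let $\tau=n$ if there is none. Both on and off $A_a$,

$$\mathbf 1_{A_a}G_n(a)\le\eta+G_n(a)-G_\tau(a).$$

By optional stopping, the right-hand side has expectation at most

$$\eta+\mathbf E[G_n(a)]-\mathbf E[G_\ell(a)]=\eta+\pi_\ell^*-\pi_n^*\le\eta+\delta_\ell.$$

Substituting in (9) proves (4). ∎

Since $\delta_\ell\to0$, (4) shows that $e_n\to\pi^*$. Thus $\hat\pi=\pi^*$ and $r_n=-\delta_n$. It remains to bound $\delta_n$, which depends on the source alone.

**Lemma 3.** *For $n\ge1$, $\delta_n\le\sqrt{K\ln C/(2n)}$.*

**Proof.** Let $J=\lfloor n/K\rfloor+1$ and $s\ge1$. By (6), the mutual information of two adjacent blocks is at most $\ln C$. The chain rule, stationarity, and the inequalities of Pinsker and Jensen give

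$$\ln C\ge I(X_{1-s}^0;X_1^{JK})=\sum_{j=0}^{J-1}\mathbf E\bigl[D(p_{jK+s}\|p_{jK})\bigr]\ge2\sum_{j=0}^{J-1}(\pi_{jK}^*-\pi_{jK+s}^*)^2.$$

Let $s\to\infty$. Each $\delta_{jK}$ with $j<J$ is at least $\delta_n$, so $\ln C\ge2J\delta_n^2\ge2(n/K)\delta_n^2$. ∎

Theorem 1 is proved.

## 4 Limits of the Finite-Time Bound

### 4.1 Finishing the Proof of Theorem 2

To prove (5), we show that SPM makes essentially no use of the symbols just before $S_m$. Let $g=\lceil n^\nu\rceil$. Let $H$ be the event that $\ell\le k_n\le D_n<m$ and that $S_\ell$ recurs at no shift $d\le g+m+K$. By Lemma 1 and (7),

$$\Pr\{H^c\}\le O(n^{-\nu})+C(g+m+K)\rho^\ell=O(n^{-\nu}).$$

Overwrite each of the $g$ symbols preceding $S_m$ with a new letter $\#$. Let $\tilde Y$ be the output of SPM on the resulting string, using the same coin tosses.

Let $\ell\le k\le m$. A copy of $S_k$ in the new string contains no $\#$, so it is also a copy in the original string. Conversely, on $H$ every earlier copy of $S_k$ in the original ends before position $n-g-m-K$. That copy and the next $K$ symbols are therefore untouched. So on $H$ the two strings have the same $D_n$ and the same sampled sequence, and a standard tie rule gives $\tilde Y=\hat Y$.

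For fixed coin tosses, $\tilde Y=f(X_1^{n-m-g},S_m)$ for some function $f$. By (MX),

$$\Pr\{\tilde Y=Y\}\le(1+\psi(g))\sum_{u\in\mathcal A^{n-m-g}}P(u)\Pr\{f(u,S_m)=Y\}\le(1+\psi(g))(1-\pi_m^*).$$

Hence $e_n\ge\pi_m^*-O(n^{-\nu})$, that is, $R_n\ge\delta_m-\delta_n-O(n^{-\nu})$. Lemma 3 now gives (5).

Lemma 3 also gives

$$\bar R_n=\frac1n\sum_{i=0}^{n-1}R_i+O(n^{-1/2}). \tag{10}$$

As $\delta_m$ is nonincreasing in $n$, it follows that (5) holds for $\bar R_n$ as well.

If $\delta_k$ decays exponentially, then (4) and (10) show that $R_n$ and $\bar R_n$ decay polynomially. Conversely, suppose that either is $O(n^{-c})$. Given a large $k$, take $n=\lfloor\rho^{-k/2}\rfloor$, so that $m\le k$. Then (5) yields $\delta_k\le\delta_m=O(n^{-\min\{c,\nu\}})$, which is exponentially small in $k$. ∎

### 4.2 Proof of Theorem 3

Let $(U_i)_{i\in\mathbb Z}$ be independent and uniform on $\{-1,0,1\}$. Put

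$$c_j=4^{-j^2},\qquad b_i=\sum_{j\ge1}c_jU_{i-2^j}.$$

Then $|b_i|\le\frac12$, and $\sum_{j>J}c_j\le c_J/2$ for every $J\ge1$. Given $U$, let the $Z_i\in\{-1,1\}$ be independent with means $b_i$. Our source is $X_i=(U_i,Z_i)$, which is stationary.

*The source is mixing.* Fix $g\ge1$. Define a second law $Q$ by replacing $b_i$, for each $i\ge g$, with

$$b_i'=\sum_{j\ge1:\,2^j<i}c_jU_{i-2^j}.$$

This sum involves only $U_1,U_2,\dots$, so $(X_i)_{i\le0}$ and $(X_i)_{i\ge g}$ are independent under $Q$. For any signs $z_i$,

$$\sum_{i\ge g}\left|\ln\frac{1+z_ib_i}{1+z_ib_i'}\right|\le2\sum_{i\ge g}|b_i-b_i'|\le2\sum_{j\ge1:\,2^j\ge g}2^jc_j=:\gamma(g).$$

Conditioning on $U$, we see that the two laws agree within a factor $e^{\gamma(g)}$ on every cylinder event, and hence on every event. If $A$ depends on $(X_i)_{i\le0}$ and $B$ on $(X_i)_{i\ge g}$, it follows that

$$e^{-3\gamma(g)}\Pr\{A\}\Pr\{B\}\le\Pr\{AB\}\le e^{3\gamma(g)}\Pr\{A\}\Pr\{B\}. \tag{11}$$

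So (MX) holds with $\psi(g)=e^{3\gamma(g)}-1$. This function is bounded and decays faster than every power of $g$, which gives (3).

*The numbers $\delta_k$ decay slowly.* Given $(X_i)_{i\le n}$, the next letter equals $(u,z)$ with probability $(1+zb)/6$, where $b=b_{n+1}$. By martingale convergence, $1-\pi^*=\mathbf E[1+|b|]/6$. If $(u^*,z^*)$ is an optimal guess based on $S_k$, we therefore have

$$\delta_k=\tfrac16\,\mathbf E\bigl[\,|b|-z^*b\,\bigr],$$

and the integrand is nonnegative.

Let $k\ge1$, and let $J$ be the least integer with $2^J>k$. The event that $U_{n+1-2^j}=0$ for all $1\le j<J$ is determined by $S_k$ and has probability $3^{1-J}$. The variable $U_{n+1-2^J}$ precedes $S_k$. By (11), given $S_k$, it equals $-z^*$ with probability at least $e^{-3\gamma(1)}/3$. When both events occur, $-z^*b\ge c_J/2$, and so $|b|-z^*b\ge c_J$. Hence

$$\delta_k\ge\tfrac16\,e^{-3\gamma(1)}\,3^{-J}4^{-J^2}.$$

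For $k=m$ we have $J=O(\log\log n)$. Thus $\delta_m\ge\exp(-O((\log\log n)^2))$, which dominates $n^{-\nu}$. Since (5) holds for both $R_n$ and $\bar R_n$, Theorem 3 follows. ∎
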